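# On the Dirichlet and Plateau Problems in Hilbert Manifolds

Claude

*Autonomous unpublished manuscript*

Two points of a complete Riemannian manifold of infinite dimension need not be joined by a shortest path, but Ekeland showed that they generically are. This paper proves the corresponding statements for multiple integrals, in every complete Riemannian manifold modelled on a separable Hilbert space. On a compact domain of any dimension, generic smooth boundary values which have an extension of finite energy have exactly one extension of least energy. A generic smooth contractible Jordan curve bounds a disc of least area. The solutions are Sobolev maps, smooth in the interior outside a closed set of codimension at least two. No curvature or weak compactness assumption is made. Both results come from one principle: a minimizing sequence which converges on some open set converges on the whole domain.

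## 1. A General Result

Let $M$ be a connected smooth manifold modelled on a separable real Hilbert space $H$, with a smooth Riemannian metric which defines the topology of each tangent space. We assume throughout that $M$ is complete for the Riemannian distance $d$. Let $\Omega$ be a compact connected smooth Riemannian manifold of dimension $m\ge1$, with nonempty smooth boundary.

The Sobolev space $H^1(\Omega;M)$ consists of the maps in $L^2(\Omega;M)$ which, in local coordinates, have a representative that is absolutely continuous on almost every line parallel to an axis, and whose energy

$$E(u)=\frac12\int_\Omega|\nabla u|^2 \tag{1.1}$$

is finite. We use the elementary theory of such maps: traces, gluing, composition with Lipschitz maps, and Poincaré's inequality [14, Section 1]. If $u_n\to u$ in $L^2$ with bounded energies, then $u\in H^1$, the traces converge in $L^2$, and

$$E(u)\le\liminf E(u_n). \tag{1.2}$$

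Call a sequence $(u_n)$ in $H^1(\Omega;M)$ *almost minimizing* if its energies are bounded and there are numbers $\delta_n\to0$ such that

$$E(u_n)\le E(w)+\delta_n \tag{1.3}$$

for every $w\in H^1(\Omega;M)$ which coincides with $u_n$ near $\partial\Omega$. Since $M$ need not be locally compact, such a sequence may have no convergent subsequence, even if its boundary values are fixed. However, a failure of convergence cannot be confined to one region of $\Omega$.

**THEOREM 1.1.** *An almost minimizing sequence which converges in measure on a nonempty open subset of $\Omega$ converges in $L^2(\Omega;M)$. In the interior of $\Omega$, its limit is a smooth harmonic map outside a relatively closed set of Hausdorff dimension at most $m-2$, which is empty if $m=1$.*

The motivation comes from Ekeland's paper [8], where any two points of $M$ are joined by a path which is nearly minimal and nearly geodesic. Atkin [3] then showed that a true geodesic need not exist, and Ekeland [9] showed that a unique minimal one exists for a dense $G_\delta$ of endpoints. Theorem 1.1 carries this existence theorem over to partial differential equations. For a dense $G_\delta$ of those smooth boundary data which can be spanned with finite energy, we solve Dirichlet's problem in every dimension (Theorem 4.1) and Plateau's problem for discs (Theorem 5.1). Section 6 shows that neither problem is solvable for all data.

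The proof builds on several known devices. Comparison maps are made by homogeneous extension on a grid, as in Luckhaus [15]. Convergence is transmitted by unique continuation, which goes back to Aronszajn [2] and, for harmonic maps, to Sampson [20]. In the applications it is started by differentiating the infimum with respect to the data, as in [9] and [10].

The difficulty is that the geometry of $M$ is controlled only near points chosen in advance, while the $u_n$ may visit other regions on small dense subsets of $\Omega$. We therefore need a regularity theorem for sequences which uses only one chart of $M$. Completeness will supply the next chart.

## 2. Regular Points

Fix $x_0\in\Omega$ and $p\in M$. Take coordinates centered at $x_0$. If $x_0\in\partial\Omega$, take boundary normal coordinates, with $\Omega=\{x_m\ge0\}$. Let $Q_s(x)$ be the open cube with center $x$ and side $2s$, and $D_s(x)$ its part in $\Omega$. We omit $x$ when $x=0$, and we work in a fixed small $Q_{r_0}$. The *base* is the part of $\partial\Omega$ in this cube.

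Identify a neighbourhood of $p$ with the ball $B_{4\rho}\subset H$, with $p=0$. The energy density becomes

$$e(u)=\tfrac12a^{ij}(x)\langle G(u)\partial_iu,\partial_ju\rangle,$$

and $a^{im}=0$ for $i<m$ in the boundary case. We take $\rho$ so small that the chart is bi-Lipschitz, its smaller closed balls are closed in $M$, and $G$, $G^{-1}$ and their first three derivatives are bounded. There are three cases.

**(I)** The point $x_0$ is interior. Put $\varphi=0$.

**(D)** The point $x_0$ is on the boundary, and the $u_n$ have the same smooth trace $\varphi$ on the base, with values in $B_{\rho/2}$. Extend $\varphi$ independently of $x_m$, and put $L=\{0\}$.

**(P)** The point $x_0$ is on the boundary and $m=2$. There is a line $L$ through $0$ in $H$ along which $G$ is the identity, and the $u_n$ map the base into $L\cap B_{\rho/2}$. Put $\varphi=0$.

A *competitor* for $u_n$ is a map $w\in H^1(\Omega;M)$ equal to $u_n$ outside a compact subset of $D_{r_0}$, whose trace on the base is $\varphi$ in case (D) and lies in $L\cap B_\rho$ in case (P). We assume that the energies are bounded and that (1.3) holds for all competitors.

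In the boundary cases, extend $|\nabla u_n|$ and $d(u_n,p)$ evenly across the base. Writing $\operatorname{av}$ for an average, define

$$\Theta(x,s)=\limsup_n\ s^2\operatorname*{av}_{Q_s(x)}(1+|\nabla u_n|^2),\qquad \beta(x,s)=\limsup_n\operatorname*{av}_{Q_s(x)}d(u_n,p).$$

We write $\beta(x,s;p)$ when $p$ varies. Note that $s^2\le\Theta(x,s)$. For $0<\kappa<1$, Poincaré's inequality gives, with a constant independent of $p$,

$$|\beta(x,s)-\beta(x,\kappa s)|\le C_\kappa\Theta(x,s)^{1/2}. \tag{2.1}$$

**DEFINITION 2.1.** The point $x_0$ is *regular*, with value $p$, if $\Theta(0,s)+\beta(0,s)\to0$ as $s\to0$.

Multiplying the chart by a cutoff function gives a bounded smooth Lipschitz map $\iota:M\to H$, equal to the identity on $B_\rho$ and to zero outside $B_{2\rho}$.

**PROPOSITION 2.2.** *If $x_0$ is regular with value $p$, there are $r>0$, $\alpha>0$, and maps $v_n:\overline{D_r}\to B_{\rho/2}$, bounded in $C^{1,\alpha}$, such that*

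$$\|\iota u_n-v_n\|_{H^1(D_r)}\to0,\qquad \operatorname{meas}\{x\in D_r: u_n(x)\notin B_\rho\}\to0. \tag{2.2}$$

*In cases (D) and (P), $v_n-\varphi$ maps the base of $D_r$ into $L$.*

Put $z_n=\iota u_n-\varphi$. Let $F_n$ equal $|\nabla u_n|^2$ where $u_n\notin B_\rho$, and zero elsewhere. In the boundary cases, extend $F_n$ and the $L$-component of $z_n$ evenly, and the $L^\perp$-component oddly. Then $z_n\in H^1(Q_{r_0};H)$, and

$$|\nabla z_n|^2\le C(1+|\nabla u_n|^2),\qquad |\nabla u_n|^2\le C(1+|\nabla z_n|^2)+F_n. \tag{2.3}$$

Constants $C$ in this section do not depend on $n$, $x$ or $s$. Put $\gamma=1/(2m)$.

**LEMMA 2.3.** *There is $\varepsilon_0>0$ with the following property. Suppose that $Q_{8s}(x)\subset Q_{r_0}$ and $\Theta(x,8s)+\beta(x,8s)\le\varepsilon_0$. Then there are maps $k_n:Q_s(x)\to H$ which solve $a^{ij}\partial_i\partial_jk_n=0$, with the coefficients frozen at one point, and satisfy*

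$$\limsup_n\ s^2\operatorname*{av}_{Q_s(x)}\big(|\nabla(z_n-k_n)|^2+F_n\big)\le C\,\Theta(x,8s)^{1+\gamma}. \tag{2.4}$$

*Proof.* If $Q_{2s}(x)$ meets the base and $x'$ is the projection of $x$ on it, then $Q_s(x)\subset Q_{3s}(x')$ and $Q_{6s}(x')\subset Q_{8s}(x)$. By this and symmetry, it suffices to prove the statement with $2s$ in place of $8s$ in two situations:

(a) $Q_{2s}(x)$ lies in the interior of $\Omega$;

(b) $x$ lies on the base.

Write $\Theta=\Theta(x,2s)$, and take $n$ large.

*Step 1: a grid.* Put $N=\lceil\Theta^{-\gamma}\rceil$ and $\lambda=s/N$. For $t\in(0,\lambda)^m$, cut the $i$th coordinate axis at the points of $t_i+\lambda\mathbb Z$. In situation (b), cut the last half-axis instead at $0,t_m+\lambda,t_m+2\lambda,\dots$. Consider the closed cells of all dimensions of the resulting grid which lie in $D_{2s}(x)$. Their sides are between $\lambda$ and $2\lambda$. In case (P), we disregard the edges which lie in the base.

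For almost every $t$, the restrictions of $u_n$ to the cells are in $H^1$ and have compatible traces. For a cell $\Delta$ of dimension $j\ge1$, put

$$\mathcal E(\Delta)=\lambda^{m-j}\int_\Delta|\nabla(u_n|_\Delta)|^2.$$

In case (D) the cells in the base contribute at most $Cs^m$ in all. For the other cells we average over $t$ and use Fubini's theorem, and we do the same for $d(u_n,p)$ at the vertices. This gives a $t$ for which

$$\sum_\Delta\mathcal E(\Delta)\le Cs^{m-2}\Theta \tag{2.5}$$

and $d(u_n,p)\le C\varepsilon_0$ at some vertex.

The edges form a connected graph. By the Cauchy–Schwarz inequality, their images have total length at most

$$C(N^m\lambda)^{1/2}(\lambda^{1-m}s^{m-2}\Theta)^{1/2}=CN^{m-1}\Theta^{1/2}\le C\Theta^\gamma.$$

Let $y_n$ be the value of $u_n$ at a vertex, taken on the base in situation (b). For small $\varepsilon_0$ it is close to $p$. Put $|y|_0^2=\langle G(y_n)y,y\rangle$. With $\tau=C_1\Theta^\gamma$ and $C_1$ a large constant, we have $|u_n-y_n|_0\le\tau$ on all the edges. In case (D), situation (b), this also holds on the base of $D_{2s}(x)$, since $s\le\Theta^\gamma$. We take $\varepsilon_0$ so small that $N\ge4$ and $\{|y-y_n|_0\le4\tau\}\subset B_\rho$.

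*Step 2: truncation.* Choose a smooth function $f$ with $f(t)=t$ for $t\le\tau$ and $f(t)=0$ for $t\ge4\tau$, such that $0\le f(t)\le\min(t,2\tau)$ and $-\frac12\le f'\le1$. Define a Lipschitz map $T:M\to B_\rho$ by

$$T(y)=y_n+f(|y-y_n|_0)\frac{y-y_n}{|y-y_n|_0}$$

on $B_\rho$, and by $T=y_n$ elsewhere. Put $\tilde u=T\circ u_n$. Then $\tilde u=u_n$ on the edges, and $\tilde u$ satisfies the boundary condition required of competitors on the base of $D_{2s}(x)$.

The derivative $T'$ is symmetric for $|\cdot|_0$, with spectrum in $[-\frac12,1]$. Hence $I-T'^2\ge\frac13(I-T')^2$. Let $e_0$ be the density $e$ with its coefficients frozen at $(x,y_n)$. Then

$$e(u_n)\ge(1-C\tau)e_0(\tilde u)+C^{-1}\big(|\nabla(\iota u_n-\tilde u)|^2+F_n\big). \tag{2.6}$$

Indeed, where $|u_n-y_n|_0<4\tau$ we have $F_n=0$ and $e(u_n)\ge(1-C\tau)e_0(u_n)$, so the operator inequality applies. Elsewhere $\nabla\tilde u=0$, and (2.6) holds because $\iota$ is Lipschitz.

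*Step 3: gluing.* Start from the smallest box of cells containing $D_s(x)$, and enlarge it repeatedly by all the $m$-cells which touch it. At least $N-2$ closed shells are added inside $D_{2s}(x)$, and each cell lies in at most two of them. So one of the boxes, $K$, is surrounded by a shell $K'$ with

$$\sum_{\Delta\subset K'}\mathcal E(\Delta)\le Cs^{m-2}\Theta^{1+\gamma}.$$

Define $w$ on the cells of $K'$ in order of increasing dimension:

- On cells contained in $K$, let $w=\tilde u$.
- On any other cell which has dimension at most two, or is disjoint from $K$, or lies in the base, let $w=u_n$.
- On each remaining cell $\Delta$, extend $w|_{\partial\Delta}$ so that it is constant on the rays from the center.

The traces match, because $\tilde u=u_n$ on the edges and, in case (D), on the base. Cells of the last kind have dimension at least three, so the extension is in $H^1$ and $\int_\Delta|\nabla w|^2\le C\lambda\int_{\partial\Delta}|\nabla w|^2$. Thus $w$ joins $\tilde u$ on the inner side of $K'$ to $u_n$ on the outer side, and

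$$\int_{K'}e(w)\le Cs^{m-2}\Theta^{1+\gamma}. \tag{2.7}$$

This construction uses nothing about $M$ outside the chart.

*Step 4: comparison.* Let $h:K\to H$ minimize $\int_Ke_0$ with the boundary values of $\tilde u$. In case (P), situation (b), leave its $L$-component free on the base. The two components then decouple, since $G(y_n)=I$. The maximum principle gives $|h-y_n|_0\le4\tau$, so $e(h)\le(1+C\tau)e_0(h)$.

The map equal to $h$ on $K$, to $w$ on $K'$, and to $u_n$ elsewhere is a competitor. Therefore

$$\int_Ke(u_n)\le(1+C\tau)\int_Ke_0(h)+Cs^{m-2}\Theta^{1+\gamma}+\delta_n.$$

We also have

$$\int_Ke_0(h)+\int_Ke_0(\tilde u-h)=\int_Ke_0(\tilde u)\le Cs^{m-2}\Theta.$$

Combining these with (2.6) gives

$$\int_K\big(|\nabla(\iota u_n-h)|^2+F_n\big)\le Cs^{m-2}\Theta^{1+\gamma}+C\delta_n.$$

Let $\hat\varphi$ solve the frozen equation on $K$ with the boundary values of $\varphi$. Subtracting the affine part of $\varphi$ at $x$ shows that $\int_K|\nabla(\varphi-\hat\varphi)|^2\le Cs^{m+2}\le Cs^{m-2}\Theta^2$. Take $k_n=h-\hat\varphi$.

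In situation (b), the $L^\perp$-component of $k_n$ vanishes on the base, and its $L$-component satisfies the Neumann condition. As $a^{im}=0$ for $i<m$, the reflection used for $z_n$ extends $k_n$ to a solution on $Q_s(x)$. This proves (2.4). ∎

*Proof of Proposition 2.2.* The interior estimates for constant coefficient equations hold for $H$-valued solutions, by summation over an orthonormal basis. Let $\kappa\le1/16$, and suppose that $\Theta(x,s)+\beta(x,s)\le\varepsilon_0$. Apply Lemma 2.3 at the scale $s/8$. With (2.3), the interior estimate for $\nabla k_n$ gives

$$\Theta(x,\kappa s)\le C\big(\kappa^2+\kappa^{2-m}\Theta(x,s)^\gamma\big)\Theta(x,s). \tag{2.8}$$

Let $A_n(x,s)$ be the average of $\nabla z_n$ on $Q_s(x)$, and put

$$\Xi(x,s)=\limsup_n\operatorname*{av}_{Q_s(x)}|\nabla z_n-A_n(x,s)|^2.$$

The interior estimate for $\nabla^2k_n$ gives

$$\Xi(x,\kappa s)\le C\kappa^2\,\Xi(x,s)+C\kappa^{-m}s^{-2}\Theta(x,s)^{1+\gamma}. \tag{2.9}$$

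Put $\delta=\gamma/(1+\gamma)$, and fix $\kappa$ with $2C\kappa^2\le\kappa^{2-\delta}$. Fix $\varepsilon_1\le\varepsilon_0$ such that $d(y,p)\le2\varepsilon_1$ implies $y\in B_{\rho/4}$. When $\Theta^\gamma\le\kappa^m$, inequality (2.8) reduces $\Theta$ by the factor $\kappa^{2-\delta}$. The increments of $\beta$ in (2.1) are then bounded by a geometric series.

By regularity, we can choose $r$ so that $\Theta(x,r)+\beta(x,r)$ is as small as we wish for all $x\in Q_r$. Induction then gives $\Theta+\beta\le\varepsilon_1$ at all the scales $\kappa^jr$, together with $\Theta(x,s)\le Cs^{2-\delta}$. Since $(2-\delta)(1+\gamma)=2+\gamma$, iteration of (2.9) yields

$$\Xi(x,s)\le Cs^\gamma\qquad(x\in Q_r,\ 0<s\le r). \tag{2.10}$$

On a cube $Q_s(x)$ with $s=\kappa^jr$, the inequalities of Poincaré and Chebyshev bound the limiting proportion of the set $\{d(u_n,p)>2\varepsilon_1\}$ by $C\Theta(x,s)^{1/2}$. Covering $Q_r$ by such cubes and letting $j\to\infty$, we obtain

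$$\operatorname{meas}\{x\in D_r:u_n(x)\notin B_{\rho/4}\}\to0. \tag{2.11}$$

Now decrease $r$, and put $\alpha=\gamma/2$. Summing (2.10) over dyadic scales gives, for small $t$,

$$\limsup_n|A_n(x,t)|\le C,\qquad \limsup_n|A_n(x,t)-A_n(x',t)|\le C|x-x'|^\alpha\quad\text{if }|x-x'|\ge t.$$

Let $z_n^t$ be a radial mollification of $z_n$ at the scale $t$. By (2.10),

$$\limsup_n\big(|\nabla z_n^t(x)-A_n(x,t)|+t|\nabla^2z_n^t(x)|\big)\le Ct^\alpha.$$

For fixed $t$, all derivatives of $z_n^t$ are bounded independently of $n$, so the resulting pointwise bounds on $z_n^t$ hold uniformly. Hence

$$\limsup_n\|z_n^t\|_{C^{1,\alpha}(\overline{Q_r})}\le C,\qquad\limsup_n\|z_n^t-z_n\|_{H^1(Q_r)}\le Ct^\alpha,$$

with $C$ independent of $t$.

Let $t_n\to0$ slowly enough, and put $v_n=z_n^{t_n}+\varphi$. Mollification preserves the symmetry of $z_n$, which gives the boundary condition. By (2.11) and equicontinuity, $v_n$ takes its values in $B_{\rho/2}$ for large $n$. The remaining terms can be replaced by $\varphi$. ∎

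## 3. Propagation of Convergence

Let $x_0$ be regular, and let $v_n$ be as in Proposition 2.2. A *variation* is a $C^2$ map $b:D_r\times H\to H$ which vanishes unless $x$ lies in some compact subset of $D_r$ and $|y|\le3\rho/4$. Its $C^2$ norm, assumed finite, is denoted by $\|b\|$. If $\|b\|\le\rho$, let $u_n^b=u_n+b(x,u_n)$ where $x\in D_r$ and $u_n\in B_\rho$, and let $u_n^b=u_n$ elsewhere.

Fix a smooth radial function $\chi$ on $H$, equal to one on $B_{\rho/2}$ and to zero outside $B_{3\rho/4}$. With $\Gamma$ the Christoffel map of $G$, put

$$P=\partial_j(a^{ij}\partial_i\,\cdot\,),\qquad f_n=a^{ij}\Gamma(v_n)(\partial_iv_n,\partial_jv_n).$$

**LEMMA 3.1.** *For every test function $\eta$ supported in the interior of $D_r$,*

$$\int(v_n\,P\eta+f_n\eta)\,dx\to0\quad\text{in the norm of }H. \tag{3.1}$$

*In cases (D) and (P), uniformly over variations with $\|b\|\le\rho$,*

$$E(u_n^b)=E(u_n)-\int_{x_m=0}a^{mm}\langle G(v_n)\partial_mv_n,b(x,v_n)\rangle+O(\|b\|^2)+o(1). \tag{3.2}$$

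*Proof.* With $\zeta_n(x)=b(x,v_n(x))$, define the linear form

$$\Lambda_n(b)=\int_{D_r}a^{ij}\Big[\langle G(v_n)\partial_iv_n,\partial_j\zeta_n\rangle+\tfrac12\langle(G'(v_n)\zeta_n)\partial_iv_n,\partial_jv_n\rangle\Big]dx.$$

By Taylor's formula, $E(u_n^b)-E(u_n)$ differs by $O(\|b\|^2)$ from the same integral with $u_n$ in place of $v_n$, taken over $\{u_n\in B_\rho\}$. The integrand has degree two in the gradient, with coefficients which are bounded and Lipschitz in the value of the map. As $\nabla v_n$ is uniformly bounded, (2.2) gives, uniformly in $b$,

$$E(u_n^b)=E(u_n)+\Lambda_n(b)+O(\|b\|^2)+o(1).$$

If $b$ vanishes near the base, then $u_n^{\pm tb}$ are competitors. Letting first $n\to\infty$ and then $t\to0$, we find that $\Lambda_n\to0$ uniformly on bounded sets of such variations. The choice $b=\eta(x)\chi(y)G(y)^{-1}q$, for all unit vectors $q\in H$, gives (3.1).

For general $b$, let $\psi$ be a smooth function equal to one near $0$ and to zero on $[1,\infty)$, and put $b_\varepsilon=\psi(x_m/\varepsilon)b$. For fixed $\varepsilon$, we have $\Lambda_n(b-b_\varepsilon)\to0$ uniformly. In $\Lambda_n(b_\varepsilon)$, the term containing $\psi'$ equals the boundary term of (3.2) up to $O(\varepsilon^\alpha)$, and the other terms are $O(\varepsilon)$. Let $\varepsilon\to0$. ∎

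**LEMMA 3.2.** *In case (I), suppose that $u_n$ converges in measure on a nonempty open subset of $D_r$. In cases (D) and (P), suppose that $v_n$ and $\partial_mv_n$ converge pointwise on a nonempty open subset of the base of $D_r$. Then $v_n$ converges uniformly on $D_r$, and $u_n$ converges in measure on $D_r$ to the same limit.*

*Proof.* Suppose that $\sup|v_{n_k}-v_{n'_k}|\ge\varepsilon>0$ along two subsequences. Fix a free ultrafilter $\omega$. Let $\mathcal H$ be the Hilbert space of bounded sequences in $H$, with the scalar product $\lim_\omega\langle\cdot,\cdot\rangle$, modulo the sequences of norm zero. Define maps from $\overline{D_r}$ to $\mathcal H$ by

$$Z(x)=[v_{n_k}(x)-v_{n'_k}(x)],\qquad F(x)=[f_{n_k}(x)-f_{n'_k}(x)].$$

By the uniform bounds, $Z$ is $C^{1,\alpha}$ and not identically zero, its derivatives are computed termwise, and $F$ is continuous. For equicontinuous families, ultralimits commute with integrals, as one sees from Riemann sums. Thus (3.1) gives

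$$PZ=-F,\qquad |F|\le C(|Z|+|\nabla Z|). \tag{3.3}$$

In case (I), $Z$ vanishes on an open set. In the other cases, $Z$ and $\nabla Z$ vanish on a piece of the base. We then extend $Z$ and $F$ by zero, and $a^{ij}$ smoothly, to a small half-ball beyond this piece. In all cases, (3.3) holds on a connected open set, and $Z$ vanishes on a nonempty open subset.

It remains to check that the usual proof of unique continuation allows values in $\mathcal H$. Choose $x_1\notin\operatorname{supp}Z$, close to the support, with a unique nearest point $x_2$ in it. For $\Lambda$ large and $\phi=\exp(-\Lambda|x-x_1|^2)$, Carleman's inequality [13, Chapter VIII] states that

$$t\int e^{2t\phi}(|g|^2+|\nabla g|^2)\le C\int e^{2t\phi}|Pg|^2 \tag{3.4}$$

for all large $t$ and all scalar $g\in H^2$ supported in a fixed small neighbourhood of $x_2$.

Let $\eta$ be a cutoff function in this neighbourhood, equal to one near $x_2$. The ranges of $Z$ and $F$ are separable, and the coordinates of $\eta Z$ in an orthonormal basis belong to $H^2$. Sum (3.4) over these coordinates. By (3.3), the term containing $\eta F$ can be absorbed for large $t$, up to terms containing derivatives of $\eta$. All such terms are supported where $\phi\le\phi(x_2)-\varepsilon'$, for some $\varepsilon'>0$. Letting $t\to\infty$ gives $Z=0$ near $x_2$, a contradiction.

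So $(v_n)$ is uniformly Cauchy, and the last assertion follows from (2.2). ∎

*Proof of Theorem 1.1.* For any $p\in M$, the hypothesis and Poincaré's inequality show that $d(u_n,p)$ is bounded in $H^1(\Omega)$. Its square is therefore equi-integrable, and convergence in measure on a subset implies convergence in $L^2$ there.

We may assume that there is a finite measure $\mu$ on $\Omega$ such that

$$\limsup_n\int_K(1+|\nabla u_n|^2)\le\mu(K)\quad\text{for every compact }K. \tag{3.5}$$

Indeed, any two subsequences have further subsequences whose energy measures converge weakly, and the sequence obtained by interlacing these satisfies (3.5). If all such interlaced sequences converge, so does the original one.

Suppose that $u_n\to u$ in measure near an interior point $x$, and that for some $\delta>0$

$$\mu(\overline{Q_s(x)})=O(s^{m-2+\delta})\quad\text{as }s\to0. \tag{3.6}$$

Then $\Theta(x,s)\le Cs^\delta$. By (1.2) and Poincaré's inequality, there are points $p_s\in M$ with $\operatorname{av}_{Q_s(x)}d(u,p_s)\le Cs^{\delta/2}$. Comparing successive dyadic scales and using completeness, we see that $p_s$ has a limit $p$. Hence $x$ is regular with value $p$.

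Near $x$, the maps $v_n$ converge to $u$ uniformly, hence in $C^1$. By (3.1), $u$ is a $C^{1,\alpha}$ solution of

$$Pu+a^{ij}\Gamma(u)(\partial_iu,\partial_ju)=0.$$

Schauder's estimates, applied repeatedly to $\langle u,q\rangle$ and uniformly in $|q|=1$, show that $u$ is smooth near $x$.

By the usual covering argument, the points where (3.6) fails for every $\delta>0$ form a set of Hausdorff dimension at most $m-2$. This set is empty if $m=1$. So the second assertion of the theorem follows from the first.

Let $W$ be the open set of interior points near which $u_n$ converges in measure to a continuous map $u$. We have just seen that $W$ is nonempty. Take a coordinate cube $Q$ with closure in the interior of $\Omega$. Restrict $\mu$ to a slightly larger cube, and project it along one of the axes. The maximal function of the projected measure is finite almost everywhere. Hence, for almost every line $\ell$ parallel to this axis,

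$$\Theta(x,s)\le C_\ell\,s\qquad(x\in\ell\cap Q,\ 0<s\le s_0). \tag{3.7}$$

Let $x\in\ell\cap Q$ be a limit of points $x_k\in\ell\cap Q\cap W$, and put $p_k=u(x_k)$. Since $\beta(x_k,s;p_k)\to0$ as $s\to0$, summation of (2.1) gives

$$\beta(x_k,s;p_k)\le Cs^{1/2}\qquad(0<s\le s_0),$$

with $C$ independent of $k$. Comparing overlapping cubes, we get $d(p_k,p_l)\le C|x_k-x_l|^{1/2}$ for large $k$ and $l$. As $M$ is complete, $p_k$ has a limit $p$, and $\beta(x,s;p)\le Cs^{1/2}$ for small $s$.

Thus $x$ is regular. Every cube around $x$ meets $W$, so Lemma 3.2 gives $x\in W$.

It follows that the indicator function of $W$ is constant on $\ell\cap Q$. This holds for almost every line in each coordinate direction, so the indicator function has zero distributional gradient. Since $\Omega$ is connected, $W$ has full measure, and $u_n$ converges in measure on $\Omega$. ∎

## 4. Harmonic Maps (Dirichlet's Problem)

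Give $C^\infty(\partial\Omega;M)$ the $C^\infty$ topology, for which it is a Baire space. Put

$$V(\varphi)=\inf\{E(u):u\in H^1(\Omega;M),\ u|_{\partial\Omega}=\varphi\}, \tag{4.1}$$

and let $\mathcal B$ be the set of smooth $\varphi$ with $V(\varphi)<\infty$. It contains the boundary values of all smooth maps from $\Omega$ to $M$.

Call $\varphi\in\mathcal B$ *well posed* if every minimizing sequence for (4.1) converges in $L^2$. By (1.2), the problem then has exactly one solution.

**THEOREM 4.1.** *The set $\mathcal B$ is open, and the well-posed data form a dense $G_\delta$ in it. For such data, the unique minimizer is a smooth harmonic map in the interior of $\Omega$, outside a relatively closed set of Hausdorff dimension at most $m-2$ (empty if $m=1$).*

*Moreover, for any nonempty open set $S\subset\partial\Omega$, every $\varphi_0\in\mathcal B$ is a limit of well-posed data which agree with $\varphi_0$ outside $S$.*

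We first compare the problems for neighbouring data.

**LEMMA 4.2.** *Let $\varphi$ be smooth and $\varepsilon>0$. If $\psi$ is smooth and close enough to $\varphi$ in $C^1$, then any $u\in H^1(\Omega;M)$ having one of these two traces can be changed into a map $\tilde u$ having the other, with*

$$d(u,\tilde u)\le\varepsilon,\qquad E(\tilde u)\le(1+\varepsilon)E(u)+\varepsilon. \tag{4.2}$$

*Proof.* Along the compact set $\varphi(\partial\Omega)$ there are normal charts of a uniform radius, with uniform bounds on any fixed number of derivatives. Write $\psi=\exp_\varphi Y$. Let $x\mapsto x'$ be the projection of a collar onto $\partial\Omega$, and let $\eta$ be a cutoff function in the collar, equal to one on $\partial\Omega$. Let $\eta_1$ be a radial cutoff function in the normal charts, equal to one near zero. Put

$$\Phi^\pm(x,\exp_{\varphi(x')}v)=\exp_{\varphi(x')}\big(v\pm\eta(x)\eta_1(v)Y(x')\big),$$

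and $\Phi^\pm(x,y)=y$ elsewhere.

On $\partial\Omega$ we have $\Phi^+(x,\varphi(x))=\psi(x)$ and $\Phi^-(x,\psi(x))=\varphi(x)$. Each of $d(\Phi^\pm(x,y),y)$, $\|D_x\Phi^\pm\|$ and $\|D_y\Phi^\pm\|-1$ is at most $C\|Y\|_{C^1}$. Take $\tilde u=\Phi^\pm(x,u)$. ∎

*Proof of Theorem 4.1.* By Lemma 4.2, $\mathcal B$ is open and $V$ is continuous on it. Put

$$\nu(\varphi)=\lim_{\delta\to0}\operatorname{diam}_{L^2}\{u:u|_{\partial\Omega}=\varphi,\ E(u)\le V(\varphi)+\delta\}. \tag{4.3}$$

Given $\delta,\varepsilon>0$, if $\psi$ is near $\varphi$, every $\delta/2$-minimizer for $\psi$ is uniformly within $\varepsilon$ of a $\delta$-minimizer for $\varphi$. So $\nu$ is upper semicontinuous. The well-posed data are its zeros, and hence form a $G_\delta$. Regularity follows from Theorem 1.1, applied to a constant sequence. It remains to prove the last assertion, which contains the density.

*Step 1: choice of the data.* Shrink $S$ so that there is a smooth family of isomorphisms $U(x):H\to T_{\varphi_0(x)}M$ for $x\in S$. Choose nonzero functions $\chi_j\ge0$ in $C_c^\infty(S)$ such that every nonempty open subset of $S$ contains the support of one of them. Scale them so that the $C^j$ norm of $\chi_jU$ is at most $2^{-j}$. For $\xi=(\xi_j)$ in the Hilbert space $X=\ell^2(H)$, put

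$$\varphi_\xi(x)=\exp_{\varphi_0(x)}\Big(\sum_j\chi_j(x)U(x)\xi_j\Big). \tag{4.4}$$

The map $\xi\mapsto\varphi_\xi$ is continuous from a neighbourhood of zero into $\mathcal B$.

A continuous function on an open subset of a Hilbert space has a proximal subgradient at a dense set of points ([4]; [6, Chapter 1, Theorem 3.1]). In other words, there are arbitrarily small $\xi$ for which some $\xi^*\in X$ satisfies

$$V(\varphi_{\xi+\xi'})\ge V(\varphi_\xi)+\langle\xi^*,\xi'\rangle-C|\xi'|^2\quad\text{for all small }\xi'. \tag{4.5}$$

We show that $\varphi=\varphi_\xi$ is well posed. Let $(u_n)$ be a minimizing sequence. By interlacing as before, we may assume (3.5).

*Step 2: a regular boundary point.* Projection of $\mu$ onto the boundary shows that $\Theta(0,s)=O(s)$ at almost every $x_0\in S$. Fix such a point, and put $p=\varphi(x_0)$. We are in case (D). Integration along the normal segments gives

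$$\operatorname*{av}_{D_s}d(u_n,p)\le\operatorname*{av}_{D_s\cap\partial\Omega}d(u_n,p)+Cs\operatorname*{av}_{D_s}|\nabla u_n|. \tag{4.6}$$

Hence $x_0$ is regular. Take $v_n$ from Proposition 2.2, with the base of $D_r$ contained in $S$.

*Step 3: convergence of the normal derivatives.* Fix $j$ such that $\chi_j$ is supported in the base of $D_r$. For small $q\in H$, let $\varphi^q$ be obtained from (4.4) by replacing $\xi_j$ with $\xi_j+q$. In the chart at $p$,

$$\varphi^q(x)-\varphi(x)=\chi_j(x)A(x)q+O(|q|^2).$$

Here $A(x)$ is $U(x)$ followed by the differential of the exponential map. It is smooth in $x$, independent of $j$, and invertible because $\xi$ is small.

Let $\eta$ be a cutoff function equal to one near zero, and let $x'$ be the projection of $x$ on the base. The variation

$$b(x,y)=\eta(x_m)\chi(y)\big(\varphi^q(x')-\varphi(x')\big)$$

has norm $O(|q|)$, and $u_n^b$ has trace $\varphi^q$. Put

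$$\Psi_n=a^{mm}A^*G(\varphi)\partial_mv_n,\qquad I_n=\int_{x_m=0}\chi_j\Psi_n.$$

By (3.2), uniformly for small $q$,

$$V(\varphi^q)\le V(\varphi)-\langle I_n,q\rangle+C|q|^2+o(1). \tag{4.7}$$

With (4.5), this gives $\langle I_n+\xi_j^*,q\rangle\le C|q|^2+o(1)$. Take the supremum over $|q|=t$, let $n\to\infty$, and then let $t\to0$. We obtain $I_n\to-\xi_j^*$ in norm.

The maps $\Psi_n$ are equicontinuous, and their averages against $\chi_j$ converge for all these $j$. The supports can be taken in any neighbourhood of a given point. Hence $\Psi_n$, and with it $\partial_mv_n$, converges pointwise on the base of $D_r$.

Since $v_n=\varphi$ there, Lemma 3.2 shows that $u_n$ converges in measure on $D_r$. By Theorem 1.1 it converges in $L^2(\Omega;M)$. ∎

For $\Omega=[0,1]$, this gives back the generic existence and uniqueness of minimal geodesics proved in [9].

## 5. Minimal Surfaces (Plateau's Problem)

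Now let $\Omega$ be the closed unit disc, with boundary $S^1=\mathbb R/2\pi\mathbb Z$. For a smooth embedding $c:S^1\to M$, let $\mathcal C(c)$ be the set of $u\in H^1(\Omega;M)$ whose trace is $c\circ\sigma$, where $\sigma:S^1\to S^1$ is continuous, weakly monotone and of degree one. Put

$$\mathcal A(u)=\int_\Omega|\partial_1u\wedge\partial_2u|,\qquad \mathcal V(c)=\inf_{u\in\mathcal C(c)}\mathcal A(u). \tag{5.1}$$

Let $\mathcal J$ be the set of smooth embeddings with $\mathcal C(c)\ne\emptyset$, in the $C^\infty$ topology. The contractible embeddings form an open subset of it.

Following Morrey [19], call $M$ *homogeneously regular* if every point is the center of a chart onto the unit ball of $H$ in which $K^{-1}I\le G\le KI$, with $K$ independent of the point.

**THEOREM 5.1.** *For every $c$ in a dense $G_\delta$ of $\mathcal J$, the infimum (5.1) is attained by a weakly conformal map $u\in\mathcal C(c)$. This map is $C^1$ near the boundary. In the open disc it is smooth and harmonic outside a compact set of Hausdorff dimension zero. If $M$ is homogeneously regular, this set is empty.*

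The new feature is that the parametrization of the boundary is unknown. Call $u\in\mathcal C(c)$ *normalized* if $\sigma$ fixes three given points. By the Courant–Lebesgue lemma, which holds in any complete metric space [16, Section 7], the parametrizations $\sigma$ of normalized maps of bounded energy are equicontinuous. We also need two classical facts.

**LEMMA 5.2.** (a) *The number $\mathcal V(c)$ is the infimum of the energy over the normalized maps in $\mathcal C(c)$.*

(b) *If $w\in H^1(\Omega;M)$ has trace $\theta\mapsto c(\theta+f(\theta))$, with $f\in H^{1/2}(S^1;\mathbb R)$, then $E(w)\ge\mathcal V(c)$.*

*Proof.* (a) We always have $\mathcal A(u)\le E(u)$, with equality exactly for weakly conformal maps. Let $g$ be the Gram matrix of $\partial_1u,\partial_2u$. Then $\sqrt{\det g}$ is the infimum of $\frac12\operatorname{tr}(Rg)$ over positive symmetric matrices $R$ of determinant one.

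By dominated convergence, $\frac12\int\operatorname{tr}(Rg)<\mathcal A(u)+\varepsilon$ for some measurable field $R$ with finitely many values. Cutting off and mollifying $\log R$, we may take $R$ smooth and equal to $I$ near the boundary. Uniformization of the metric $R^{-1}$ gives an orientation-preserving diffeomorphism $h$ of $\Omega$ with $E(u\circ h)=\frac12\int\operatorname{tr}(Rg)$. A Möbius transformation then normalizes $u\circ h$.

(b) Extend $f$ to an $H^1$ function on the annulus $1<|x|<2$, vanishing on the outer circle. The map $c(\theta+f)$ on this annulus has zero area. Gluing it to $w$ and rescaling gives an element of $\mathcal C(c)$ with area $\mathcal A(w)\le E(w)$. ∎

*Proof of Theorem 5.1.* Let $\mathcal G$ be the set of $c\in\mathcal J$ for which every normalized sequence with $E(u_n)\to\mathcal V(c)$ has a subsequence converging in $L^2$. For $c\in\mathcal G$, equicontinuity of the traces and (1.2) give a limit $u\in\mathcal C(c)$ with

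$$\mathcal V(c)\le\mathcal A(u)\le E(u)\le\mathcal V(c).$$

So $u$ is weakly conformal and minimizes both area and energy.

*Step 1: $\mathcal G$ is a $G_\delta$.* Let $\tilde c=\exp_cY$ be close to $c$ in $C^1$. On a tubular neighbourhood of $c$, put

$$\Phi(\exp_{c(\theta)}v)=\exp_{c(\theta)}\big(v+\eta_1(v)Y(\theta)\big)\qquad(v\perp\dot c(\theta)),$$

with $\eta_1$ as in Lemma 4.2, and extend $\Phi$ by the identity. This map is $C^1$-close to the identity in uniform charts along $c$. So, for small $Y$, it is a $(1+\varepsilon)$-bi-Lipschitz diffeomorphism of $M$ which moves points by at most $\varepsilon$, and $\Phi\circ c=\tilde c$.

Composition with $\Phi$ identifies the normalized maps for the two curves. Hence $\mathcal J$ is open and $\mathcal V$ is continuous. Define $\nu(c)$ as in (4.3), using the normalized maps with $E\le\mathcal V(c)+\delta$, and replacing the diameter by the infimum of the radii of finite covers by balls. Again $\nu$ is upper semicontinuous, and $\mathcal G=\{\nu=0\}$.

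*Step 2: a regular boundary arc.* To prove density, fix $c_0\in\mathcal J$ and a small open arc $S$. Define $c_\xi$ by (4.4), and choose an arbitrarily small $\xi$ at which $\xi\mapsto\mathcal V(c_\xi)$ satisfies (4.5). We show that $c=c_\xi$ belongs to $\mathcal G$.

Take a normalized sequence with $E(u_n)\to\mathcal V(c)$ and traces $c\circ\sigma_n$. After extraction, $\sigma_n\to\sigma$ uniformly and (3.5) holds. There are uncountably many points of $\sigma^{-1}(S)$ at which $\sigma$ is not locally constant. Choose one, $x_0$, which is not an atom of $\mu$.

Put $p=c(\sigma(x_0))$, and use Fermi coordinates along $c$ at $p$. The curve becomes a line $L$, along which $G=I$. For $r_0$ small and $n$ large, $u_n$ maps the base into $L\cap B_{\rho/2}$.

We check (1.3) for the competitors of case (P). The function $\sigma_n(\theta)-\theta$ has a continuous real lift. This lift is in $H^{1/2}$, because locally $\sigma_n$ is a Lipschitz function of the trace of $u_n$. Let $\vartheta:M\to\mathbb R$ be a Lipschitz function which lifts the parameter of $c$ on $L\cap B_\rho$. For a competitor $w$, add to the lift the trace of $\vartheta\circ w-\vartheta\circ u_n$. This puts the trace of $w$ in the form required by Lemma 5.2(b), so (1.3) holds.

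Since $m=2$ and $x_0$ is not an atom, $\Theta(0,s)\to0$. By (4.6), $x_0$ is regular. The maps $v_n$ of Proposition 2.2 converge to $c\circ\sigma$ on the base of $D_r$, in $L^2$ by the trace theorem and hence uniformly. So $\sigma$ is $C^{1,\alpha}$ there. As it is not constant near $x_0$, there is an open interval $J$, relatively compact in this base, with $\sigma'\ne0$ on $J$ and $\sigma(J)\subset S$.

*Step 3: $\mathcal G$ is dense.* Fix $j$ with $\operatorname{supp}\chi_j\subset\sigma(J)$. By monotonicity and uniform convergence, $\sigma_n^{-1}(\operatorname{supp}\chi_j)\subset J$ for large $n$. Define $c^q$ and $A$ as in Section 4. Let $\theta(y)$ be the parameter of the orthogonal projection of $y$ on $L$. Let $\eta$ be a cutoff function in $D_r$, equal to one on $J$. The variation

$$b(x,y)=\eta(x)\chi(y)\big(c^q(\theta(y))-c(\theta(y))\big)$$

has norm $O(|q|)$, and $u_n^b$ has trace $c^q\circ\sigma_n$. So (3.2) gives the inequality (4.7) for $\mathcal V$, with

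$$I_n=\int_J(\chi_j\circ\sigma)\,a^{22}\,(A\circ\sigma)^*\,\partial_2v_n.$$

As before, $I_n$ converges in norm. Since $\sigma$ is a diffeomorphism on $J$, equicontinuity shows that $\partial_2v_n$ converges pointwise on $J$. Lemma 3.2 and Theorem 1.1 now give convergence of $u_n$ in $L^2$. Hence $c\in\mathcal G$.

*Step 4: regularity.* Let $c\in\mathcal G$, and let $u$ be the minimizer found above. For the constant sequence $u$, the measure $\mu=(1+|\nabla u|^2)\,dx$ has no atoms. As in Step 2, every boundary point is regular, so $u$ is $C^{1,\alpha}$ near the boundary. Thus (3.6) holds at all interior points near the boundary. By the proof of Theorem 1.1, the singular set is compact and has Hausdorff dimension zero.

Finally, let $M$ be homogeneously regular, and let $E_s$ be the energy of $u$ on the disc of radius $s$ about an interior point. If $s\,dE_s/ds$ is below a fixed threshold, the image of the bounding circle is short and lies in one of the uniform charts. Comparison with its harmonic extension in that chart gives $E_s\le Cs\,dE_s/ds$. Above the threshold, the same inequality holds because $E_s\le E(u)$. Integration gives $E_s=O(s^\delta)$ for some $\delta>0$. So (3.6) holds at every interior point, and there are no singularities. ∎

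## 6. An Example

Exceptional data do occur in both theorems, even in a homogeneously regular manifold. We adapt Grossman's ellipsoid [11]. Let $a_1>a_2>\cdots$ have a positive limit, and put

$$M=\Big\{(y,z)\in\mathbb R^m\times\ell^2:\ |y|^2+\sum_jz_j^2/a_j^2=1\Big\}.$$

This is the image of the unit sphere under a linear isomorphism, so it is complete and homogeneously regular. Let $\Omega$ be the closed unit ball of $\mathbb R^m$, and let $\varphi(x)=(x,0)$ on its boundary. The linear map

$$\Sigma(y,z)=\Big(y,\ 0,\ \frac{a_2}{a_1}z_1,\ \frac{a_3}{a_2}z_2,\dots\Big)$$

sends $M$ into itself and fixes $\mathbb R^m\times\{0\}$. It strictly shortens every vector with $z\ne0$.

*A. Energy.* If $u=(y,z)$ minimizes the energy, comparison with $\Sigma\circ u$ gives $\nabla z=0$. Hence $z=0$, and $u$ takes its values in $S^{m-1}$. Let $E_1$ be the infimum of the energy of $S^{m-1}$-valued maps with this trace. It is attained if it is finite. Therefore $E_1>E(\mathrm{id})$, since the identity is the only minimizer among maps into $\mathbb R^m$.

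Let $\theta(t)=\arcsin t$ for $t\le1-\varepsilon$, and continue $\theta$ affinely to $\theta(1)=\pi/2$. The map $y=\sin\theta(|x|)\,x/|x|$ has a gradient bounded independently of $\varepsilon$, so $E(y)<E_1$ for small $\varepsilon$. Together with $z=(a_1\cos\theta(|x|),0,\dots)$, it gives a map into $M$ with trace $\varphi$. If $a_1$ is small, its energy is still less than $E_1$. For such an ellipsoid, in any dimension $m$, problem (4.1) has no solution.

*B. Area.* Let $m=2$, and suppose that $u=(y,z)$ minimizes the area in $\mathcal C(\varphi)$. Comparison with $\Sigma\circ u$ shows that, at almost every point, either $\partial_1u\wedge\partial_2u=0$ or $\nabla z=0$. In the second case $\nabla|y|^2=0$. Hence $\det\nabla y=0$ almost everywhere. But the trace of $y$ has degree one, so $\int\det\nabla y=\pi$. Thus the equator bounds no disc of least area.

## 7. Conclusion

The existence theorems known to us for $m\ge2$ allow all boundary data and restrict the target. Morrey [19] solved Plateau's problem in homogeneously regular manifolds of finite dimension, and Lytchak and Wenger [16] solved it in proper metric spaces. Korevaar and Schoen [14] solved Dirichlet's problem in complete spaces of globally nonpositive curvature. The most general result of this kind that we know is due to Guo and Wenger [12]. They solve both problems when the target is a 1-Lipschitz retract of one of its ultrapowers.

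By Section 6, even an ellipsoid can lack this property. Theorems 4.1 and 5.1 instead allow every complete target modelled on a separable Hilbert space, and restrict the data to a dense $G_\delta$. As far as we know, this had been done only for geodesics, in [9]. For geodesics one can also keep all the endpoints and change the metric conformally, as Maier [17] has recently shown.

In finite dimension, generic data have been used to obtain uniqueness: see Morgan [18], Almgren and Lieb [1], and Caldini, Marchese, Merlo and Steinbrüchel [5]. Unique continuation is a familiar tool there, applied to solutions already known to exist. Here it is applied to differences of terms of a minimizing sequence, and it produces the solution. The idea of propagating strong convergence from a subregion has a precedent in the control of wave equations [7].

We have not proved that the disc in Theorem 5.1 is unique or free of branch points, and we have not treated area in dimensions above two. Nor do we claim that the bound $m-2$ on the singular set is optimal. For minimizers with compact targets, Schoen and Uhlenbeck [21] obtain $m-3$.
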